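# Arbitrarily Weak Pheromone Can Oscillate Forever: The Convergence Threshold for Manifold Alignment Aware Ants

Claude

*Autonomous unpublished manuscript*

Ant colony methods for manifold extraction rank data points by the pheromone that random walkers leave on them, so their output is meaningful only if the pheromone settles. For manifold alignment aware ants (M3A), this has been shown in a simplified model where all points share one neighborhood and one tangent space. In the actual algorithm, the weights are not symmetric, and a point attracts ants through a small power $\gamma$ of its pheromone. We show that no positive power guarantees convergence. For every $\gamma\in(0,1)$, we construct a point cloud on which M3A, with its own tangent space weights and uniform initialization, oscillates forever in the limit of long walks, for all sufficiently small evaporation rates. The construction also gives a finite directed graph on which the vertex-reinforced random walk with exponent $\gamma$ fails, with positive probability, to have limiting visit frequencies. In contrast, for every $\gamma\le0$, we prove almost sure convergence on all finite strongly connected graphs, without reversibility. Thus, among exponents below one, convergence holds on every graph exactly when $\gamma\le0$.

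## 1 Introduction

Low-dimensional structures in point clouds can be highlighted by walkers that prefer neighbors close to a local tangent space and reinforce the points they visit. This is the principle of M3A (Mohammadi, Tino, & Bunte, 2022) and of the locally aligned ant technique (Taghribi et al., 2020). Since the pheromone changes the Markov chain (MC) that deposits it, convergence is the first theoretical question about these methods. Taghribi et al. (2020) leave the analysis open. Mohammadi et al. (2022) prove convergence after removing the exponent $\gamma$ and assuming that the weight of a jump depends only on its destination. Their experiments use a different tangent space at each point and $\gamma=0.1$.

The same question arises for vertex-reinforced random walks (Pemantle, 1992). Symmetric weights provide a Lyapunov function (Benaïm, 1997; Benaïm & Tarrès, 2011). Without symmetry, Benaïm (1997) showed that linear reinforcement, $\gamma=1$, can prevent convergence. This is the closest negative result that we know. Weak reinforcement, on the other hand, has led to positive results. Couzinié and Hirsch (2020) prove convergence for weakly reinforced urns on networks. Doshi, Hu, and Eun (2023) treat repulsion and weak attraction for reversible chains, under the assumption that the visit frequencies stay away from zero. Hu, Ma, and Eun (2025) identify reversibility as a main limitation of that result and avoid it by changing the algorithm. It is therefore natural to expect that a small enough exponent gives convergence on all graphs.

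In this contribution, we show that this expectation is false and locate the threshold:

1. For every $\gamma\in(0,1)$, there is a finite directed graph on which the pheromone oscillates forever from an open set of initial values. On the same graph, the reinforced walk oscillates with positive probability (theorem 3).
2. This behavior occurs for the weights that M3A computes from a point cloud. Two points then exchange their pheromone ranks infinitely often (theorem 4).
3. For every $\gamma\le0$, the walk converges almost surely on every finite strongly connected graph (theorem 5). This removes both reversibility and the boundedness assumption from the convergence theorem of Doshi et al. (2023) for repulsion.

The difficulty is that a weakly reinforced choice weakens the signals that pass through it. Our source of gain is a rarely used branch. If its weight is $a$, a unit of traffic leaks only about $a^{1/(1-\gamma)}$ into it while it is nearly empty, but about $a$ once it is marked. Thus, removing a leak of size $u$ controls traffic of size $u^{1-\gamma}\gg u$. We build a subgraph that removes the leak at a cost much smaller than $u^{1-\gamma}$ by exploiting the order in which ants arrive. The surplus sustains an endless sequence of pulses.

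Section 2 defines the dynamics. Section 3 introduces the building blocks, and section 4 assembles them into a circuit that regenerates its input. The three results are proved in section 5.

## 2 Background and Notation

Let $[a_{ij}]$ be a nonnegative irreducible $N\times N$ matrix, viewed as a strongly connected weighted graph. For a positive vector $f$, define the transition matrix $P(f)$ by

$$p_{ij}(f)=\frac{a_{ij}f_j^\gamma}{\sum_k a_{ik}f_k^\gamma},\tag{2.1}$$

and let $\pi(f)$ be its stationary distribution. In the limit of long walks, the pheromone of M3A follows

$$f^{(t+1)}=(1-\rho)f^{(t)}+\rho\,\pi(f^{(t)}),\tag{2.2}$$

where $\rho\in(0,1)$ is the evaporation rate (Mohammadi et al., 2022, equations 4.2 and 5.10). As $\rho\to0$, this becomes

$$\dot f=\pi(f)-f.\tag{2.3}$$

The *reinforced walk* is a single ant that moves according to $P(F(t))$, where $F_j(t)$ is one plus its number of visits to $j$ up to time $t$. Its pheromone $f(t)$ is $F(t)$ normalized to total mass one.

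For a point cloud, M3A uses $a_{xy}=w_{xy}^{1-\gamma}$ with the following *tangent space weights*. Let $\mathcal N_x=\{y:\|x-y\|^2<r\}$, which includes $x$. Let $\delta_{xy}$ be the distance from $y$ to the affine space through the mean of $\mathcal N_x$ spanned by its first $d$ principal directions. Then

$$w_{xy}=1-\frac{\delta_{xy}}{\max_{z\in\mathcal N_x}\delta_{xz}}\quad\text{for }y\in\mathcal N_x,\tag{2.4}$$

and $w_{xy}=0$ otherwise. This is the setting $p=100\%$ used in the analysis of Mohammadi et al. (2022).

We need the following result only in section 5.4.

**Theorem 1** (Benaïm, 1997). *Let a walk on a finite set move according to a $C^1$ family of irreducible transition matrices, indexed by the closed simplex and evaluated at the current normalized visit counts. Almost surely, the limit set of these normalized counts is compact and invariant under the flow of equation 2.3, where $\pi$ is the stationary distribution of that family.*

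Until section 5.4, we fix $\gamma\in(0,1)$ and write $\beta=1-\gamma$. The letters $c,C,\kappa$ denote positive constants that may change between occurrences.

## 3 Circuits of Reinforced Choices

Since equation 2.1 is invariant under scaling of $f$, evaporation can be replaced by growing deposits. We therefore work with cumulative traffic. A *flow* is a continuous nondecreasing function of a time $s\ge0$ that vanishes at zero. The flow $s\mapsto s$ is also written $s$.

### 3.1 Forks.

At a fork, ants from one flow choose between two vertices, while ants from a second flow are sent directly to the first vertex.

**Definition 1.** *A fork with bias $a>0$ has two input flows, the reader $R$ and the writer $W$. Its outputs are flows $A$ and $B$ such that $A-W$ is nondecreasing and*

$$A+B=R+W,\qquad A^\beta-aB^\beta=\beta\int_0^sA^{-\gamma}\,dW.\tag{3.1}$$

*We call $B$ the bypass.*

The second identity is a deterministic form of Rubin's embedding of urns (Davis, 1990). In differential form, it reads

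$$A^{-\gamma}d(A-W)=aB^{-\gamma}dB,\qquad\text{so that}\qquad dB=\frac{dR}{1+a(A/B)^\gamma}.\tag{3.2}$$

An *$\eta$-approximate fork* consists of continuous, nonnegative, nondecreasing functions $R,W,A,B$ with initial values at most $\eta$ and $W\le2A$ that satisfy the two identities in equation 3.1 up to errors $\eta$ and $\eta^\beta$, respectively.

**Lemma 1.** *Suppose that two $\eta$-approximate forks on $[0,S]$ have the same bias, are bounded by $\Sigma$, and have inputs that differ by at most $\eta$. Then their outputs differ by at most $C(\Sigma^\gamma\eta^\beta+\eta)$. Moreover, every pair of input flows has a unique pair of exact outputs.*

**Proof.** Mark the second fork by primes, and suppose $A(t_2)>A'(t_2)$. Let $t_1$ be the last earlier time at which $A=A'$, or zero if there is none. At $t_1$, we have $|A-A'|\le\eta$ and $|B-B'|\le5\eta$. At $t_2$, we have $B\le B'+4\eta$. Hence

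$$(A^\beta-A'^\beta)(t_2)\le C\eta^\beta+\beta\int_{t_1}^{t_2}\left(A^{-\gamma}dW-A'^{-\gamma}dW'\right).$$

The monotone function $\phi=\max(A,\eta)^{-\gamma}$ is at most $A'^{-\gamma}$ on this interval. Thus, the integral is at most

$$\int_{\{W\le2\eta\}}(W/2)^{-\gamma}dW+\int_{t_1}^{t_2}\phi\,d(W-W')\le C\eta^\beta,$$

where the second term is integrated by parts. Since $A-A'\le A^\gamma(A^\beta-A'^\beta)/\beta$, the bound follows by symmetry and conservation. It implies uniqueness.

For existence, solve equation 3.2 with $A(0)=B(0)=\eta$. In the parameter $R+W$, this is an ordinary differential equation that is locally Lipschitz in the unknown. By the first part, the solutions converge as $\eta\to0$. The limit satisfies equation 3.1 by dominated convergence, since $A\ge W$. □

A *circuit* is a finite acyclic arrangement of forks and merges, where a merge adds flows. Each wire feeds one element, is an output, or is discarded. A fork without a writer splits its reader in the fixed ratio $a^{1/\beta}:1$. Hence, the parts of a circuit can *draw* prescribed multiples of an input, provided that the coefficients add up to at most one. We check this constraint at the end of section 4.

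By uniqueness, circuits are causal, commute with multiplication of all inputs by a constant, and commute with continuous nondecreasing changes of time. Applying lemma 1 to the elements in order gives the following.

**Corollary 1.** *For each circuit, there are $C,\kappa$ with the following property. Suppose that the inputs are bounded by $\Sigma$ on $[0,S]$ and that the inputs, merges, and forks have errors at most $\eta\Sigma$, in the above sense, with $\eta\le1$. Then every wire is within $C\eta^\kappa\Sigma$ of its exact value.*

### 3.2 Filters.

A filter blocks a flow while it is small compared with a control flow. Given $\lambda\in(0,1)$ and an integer $J$, take a chain of $2J$ forks with bias $\alpha=\beta\lambda/(2J)$. The first reader is $X$, each bypass is the next reader, and every writer is a copy of the control $Z$. The output $X'$ is the last bypass, and the other outputs are discarded. In particular, $X'\le X$.

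**Lemma 2.** *There is $c_0\in(0,1)$, depending only on $\gamma$, such that:*

(a) $X'\ge X-\lambda(X+Z)$.

(b) *If $X\le c_0\lambda^{1/\gamma}Z$ on $[t_1,t_2]$, then $X'\le2X(t_1)+2^{-J}X$ on this interval.*

**Proof.** By equation 3.2, each fork removes at most $\alpha(X+Z)^\gamma X^\beta/\beta$. This gives part a.

For part b, put $e=X(t_1)$. We group the forks into blocks so that after $j$ blocks, the bypass satisfies

$$dB\le\max(2^{-j},e^2/X^2)\,dX\quad\text{on }[t_1,t_2].\tag{3.3}$$

This is trivial for $j=0$, and by integration it implies $B\le2e+2^{-j}X$. Where $e^2/X^2\ge2^{-j}$, the bound needs no improvement. Elsewhere, $B\le3\cdot2^{-j/2}X$. Every later fork then divides $dB$ by at least $1+q_j$, with $q_j=\alpha2^{j\gamma/2}/((3c_0)^\gamma\lambda)$. A block of $\lceil1/q_j\rceil$ forks therefore proves equation 3.3 for $j+1$. The first $J$ blocks use at most

$$J+\frac{2J(3c_0)^\gamma}{\beta(1-2^{-\gamma/2})}$$

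forks, which is at most $2J$ if $c_0$ is small. □

We write $c_1=c_04^{-1/\gamma}$ for the threshold when $\lambda=1/4$.

### 3.3 Switches.

A filter with a small loss $\lambda$ needs a control much larger than the mass it blocks. We now build a device that diverts an initial mass almost completely and passes almost all later traffic, while the amount it diverts at first stays bounded.

Consider a circuit with inputs $I_0,I_1$ and two outputs, labeled $+$ and $-$, that discards nothing. When $I_0=I_1$, the share of the output $+$ is a constant $p_0$. In the *ordered schedule*, $I_0$ delivers one unit, then $I_1$ delivers one unit, and then both deliver one more unit at equal rates. Let $p_1$ and $p_2$ be the cumulative shares of the output $+$ after the second and third phases.

**Lemma 3.** *There is such a circuit with $(p_0,p_1,p_2)=(1/2,p,p)$ for some $p\in(1/2,1)$.*

**Proof.** The set of attainable triples is convex, because both inputs can be split in the same ratio between two circuits. It is symmetric about $(1/2,1/2,1/2)$ and contains $(0,0,0)$ and $(1,1,1)$. If it spans $\mathbb R^3$, its center is therefore an interior point, which proves the lemma.

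Take a fork with $W=I_0$, $R=I_1$, and bias $a=y(1+y)^{-\gamma}(1-y)^{-\beta}$, where $y>0$ is small. Label $A$ by $+$. Equal inputs $t$ give $A=(1+y)t$. After two phases of the ordered schedule, $A^\beta-a(2-A)^\beta=1$. The left side increases with $A$ and equals $(1+y)^{-\gamma}<1$ at $A=1+y$.

Thus, in the third phase, where both inputs equal $t\in[1,2]$, the excess $e(t)=A-(1+y)t$ starts positive. With $g(x)=ax^\gamma/(1+ax^\gamma)$, it satisfies

$$e'=g\!\left(\frac{(1+y)t+e}{(1-y)t-e}\right)-g\!\left(\frac{1+y}{1-y}\right).$$

For small $y$, both $A$ and $B$ lie in $[1/2,4]$, so $0<e'\le Cye$. Hence $e(2)/e(1)$ exceeds one and tends to one as $y\to0$. Two suitable values of $y$ give linearly independent vectors $(p_1-p_0,p_2-p_0)=(e(1)/2,e(2)/4)$. □

**Lemma 4.** *Let $\omega\in(0,1)$ and $\Gamma\ge2$. There are $C_1,\delta_1>0$ and a circuit, called a switch, that receives $X$, draws $C_1M$ and $C_1R$ from two control flows, and has outputs $K$ and $D$ such that:*

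(a) *For all inputs, $X\le K+D\le X+C_1R$ and $D\le\omega X+C_1R$.*

(b) *Suppose that $m>0$ and $t_1\le t_2\le t_3$ satisfy*

$$\begin{gathered}m\le M(t_1)\le M(t_3)\le(1+\delta_1)m,\\ R(t_1)\le\delta_1m,\qquad2m\le R(t_2)\le R(t_3)\le\Gamma m,\\ X(t_2)\le\delta_1m,\qquad X(t_3)\le m.\end{gathered}$$

*Then $K(t_3)\le\omega m$ and $D(t_3)\le3m$.*

**Proof.** By scaling, take $m=1$.

*Step 1: a switch driven by packets.* Let $L=2^l$, and suppose that flows $U_1,\dots,U_L$ are available. At level zero, take the wires $U_i+X/L$. A wire at level $j$ is labeled by a dyadic block of $2^j$ indices and a word $z\in\{+,-\}^j$. The two wires with word $z$ whose blocks are the left and right halves of a larger block feed the circuit of lemma 3. Its outputs receive the larger block and the words $z+$ and $z-$. At level $l$, merge into $D$ the words whose proportion of $+$ exceeds $(p+1/2)/2$, and merge the others into $K$.

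Let $\mathbb P_p(z)$ be the probability of $z$ for independent letters with $\mathbb P_p(+)=p$. Call the inputs *ideal* if $U_1,\dots,U_L$ deliver $1/L$ each, one after another, and $X$ then delivers one unit. For ideal inputs, we claim that a wire at level $j$ has the following properties:

- It carries mass $2^j\mathbb P_p(z)/L$ during the packets of its block and nothing during the other packets.
- It carries the same mass again during $X$, with a time course that does not depend on the block.

This holds at level zero. If it holds at one level, each circuit at the next level sees a scaled ordered schedule, up to a change of time. During $X$, this change of time is the same for all blocks. Lemma 3 then proves the claim at the next level.

Consequently, ideal inputs give a final word the total mass $2\mathbb P_p(z)$. If instead all $U_i$ vanish, it carries $\mathbb P_{1/2}(z)X$. By the law of large numbers, we can fix $l$ so that $K\le\omega/2$ in the first case and $D\le\omega X/2$ in the second.

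*Step 2: producing the packets.* Suppose that $M$ delivers one unit and that $R=x$ afterward increases from zero. Filter $R$ with control $M$ and $\lambda=1/4$. The output is a nondecreasing 1-Lipschitz function of $x$. By lemma 2, it is at least $(3x-1)/4$, and it is at most $2^{-J}$ for $x\le c_1$. Along a subsequence $J\to\infty$, it converges locally uniformly to a function whose zero set is $[0,x_*]$, with $0<x_*<\infty$. By rescaling $M$, we obtain for each $y>0$ a limit $\phi_y$ whose zero set is $[0,y]$.

For $y<y'$, feed a fork of bias one with reader $\phi_y$ and writer $b\phi_{y'}$. By equation 3.2, as $b\to\infty$, its bypass converges uniformly on $[0,\Gamma]$ to $\phi_y(\min(x,y'))/2$. This is a nonzero packet delivered during $[y,y']$.

Apply this to $L$ consecutive subintervals of $[1,3/2]$ and rescale. By corollary 1, finite circuits drawing finite multiples of $M$ and $R$ produce the ideal packets to any prescribed accuracy. Their outputs come from $R$ through bypasses, so $\sum_iU_i\le CR$ for all inputs.

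*Step 3: errors.* Under the assumptions of part b, the inputs on $[0,t_3]$ are within $\delta_1$ of $\min(M,1)$, $(R-R(t_1))_+$, and $(X-X(t_2))_+$. Choose first the accuracy in step 2 and then $\delta_1$. Corollary 1 gives $K(t_3)\le\omega$ and $K(t_3)+D(t_3)\le3$.

For part a, note that $K+D=X+\sum_iU_i$. By corollary 1, there is $\eta>0$ such that $D(s)\le\omega X(s)$ whenever $\sum_iU_i(s)\le\eta X(s)$. At all other times, $D\le(1+1/\eta)\sum_iU_i$. Enlarging $C_1$ completes the proof. □

The constant 3 in part b does not depend on $\omega$. This is what makes it cheap to iterate the switch.

## 4 A Circuit That Regenerates Its Input

We first fix constants that depend only on $\gamma$:

$$\Omega=5/c_1,\qquad h=40\Omega,\qquad\Gamma=h^6,\qquad\Xi=100\Gamma^2,\qquad\omega=\Xi^{-10/\gamma^2}.$$

These determine the switch and its constants $C_1,\delta_1$. We then take a sufficiently large integer $n$ and set

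$$J=n^3,\quad Q=n^7,\quad T=2Q,\quad\sigma=n^{-8},\quad\varepsilon=2^{-n},\quad\delta=2^{-n^2},\quad u=\Xi^{-2n/\gamma}.$$

All filters introduced in this section use this value of $J$. The constants in this section do not depend on $n$.

### 4.1 Pulse Trains.

**Definition 2.** *A pulse train consists of flows $Y_k=Y_{k+T}$ and times $s_k>0$, for $k\in\mathbb Z$. With $m_k=Y_k(h^2s_k)$, they satisfy $s_{k+1}=h^3m_k$ and:*

- (P1) $Y_k(s)\le2s$ *for all $s$.*
- (P2) $Y_k(hs_k)\ge s_k$.
- (P3) $Y_k(s)\le m_k+\delta s$ *for $s\le s_{k+T}$.*

Thus, $T$ wires fire in turn, and the mass of each pulse sets the time of the next. The ratios $s_{k+1}/s_k$ and $m_{k+1}/m_k$ lie in $[h^3,2h^5]$. Applying P3 to the previous pulse on the same wire gives

$$Y_i(s)\le m_{i-T}+\delta s\ \ (s\le s_i),\qquad Y_i(s)\le2\delta s\ \ (s_{i-T+J}\le s\le s_i).\tag{4.1}$$

The circuits below have fixed coefficients and work for every pulse train. In the next two subsections, $k$ is fixed, $b$ is either $s_k$ or $hs_k$, and

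$$t_*=h^2s_{k-2n-2},\qquad\bar Y=\max_{k-2n\le i\le k-2}Y_i.$$

The *cost* of a circuit is the sum of the coefficients with which it draws from the train.

### 4.2 Pumps.

A pump removes an initial mass of up to $ub$ from a flow.

**Lemma 5.** *There is a circuit of cost at most $u\Xi^n$, with input $X$ and output $X'$, such that whenever $X\le3s$:*

(a) $X-u\Xi^ns\le X'\le X+u\Xi^n\bar Y$.

(b) *If $X(hs_{k-1})\le2\delta b$ and $X(b)\le ub$, then*

$$X'(b)\le2\left(X+u\Xi^n\bar Y\right)(t_*)+2^{-J}b.$$

**Proof.** Build a binary tree of switches, with wires $X_z$ indexed by words in the letters $K,D$ and with $X_\emptyset=X$. For $|z|=i<n$, the wire $X_z$ enters a switch with controls $M=\theta_zY_{k-2i-3}$ and $R=\theta_zY_{k-2i-2}$, where

$$\theta_\emptyset=u\Gamma^3,\qquad\theta_{zK}=\omega\Gamma^2\theta_z,\qquad\theta_{zD}=3\Gamma^2\theta_z.$$

Its outputs are $X_{zK}$ and $X_{zD}$. Deeper switches use earlier pulses, so they also act on the control mass added by the switches before them.

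Merge the words of length $n$ with at least $n/2$ letters $K$ into a flow $\tilde X$, and discard the others. Obtain $X'$ by filtering $\tilde X$ with $\lambda=u$ and $Z=uY_{k-2n-2}$.

Put $\Theta=u\Gamma^3(3\Gamma^2)^n$, which bounds every $\theta_z$. The cost is at most $2^{n+1}C_1\Theta+2Ju\le u\Xi^n$. By lemma 4a, we have $X'\le\tilde X\le X+u\Xi^n\bar Y$. The same lemma shows that a word with $j$ letters $D$ satisfies $X_z\le\omega^jX+2nC_1\Theta s$. Thus, the discarded words carry at most $2^n(3\omega^{n/2}+2nC_1\Theta)s$, and the filter loses at most $7us$. The sum is at most $u\Xi^ns$, which proves part a.

For part b, put $m_z=\theta_zm_{k-2|z|-3}$. Then

$$m_\emptyset\ge ub,\qquad m_{zK}\ge\omega m_z,\qquad m_{zD}\ge3m_z.$$

We prove $X_z(b)\le m_z$ by induction. For $|z|=i$, apply lemma 4b with $m=m_z$ and

$$t_1=h^2s_{k-2i-3},\qquad t_2=h^2s_{k-2i-2},\qquad t_3=b.$$

We have $M(t_1)=m_z$ and $R(t_2)\in[h^3m_z,2h^5m_z]$. By P3 and equation 4.1, each of

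$$M(b)-M(t_1),\qquad R(b)-R(t_2),\qquad R(t_1),\qquad X_z(t_2)$$

is at most $4\delta b$. For the last quantity, we use that $t_2\le s_{k-1}$ and that the pulses driving the preceding switches start after $t_2$. Since $m_z\ge u\omega^nb$ and $\delta=2^{-n^2}$, the assumptions of lemma 4b hold for large $n$. This completes the induction.

The retained words have $\theta_z\le\Theta\omega^{n/2}$, so $\tilde X(b)\le u\Xi^n\omega^{n/2}b$. On the other hand, $Z(t_*)\ge u\Gamma^{-2n-2}b\ge u\Xi^{-n}b$. Since $\Xi^{2n}\omega^{n/2}\le c_0u^{1/\gamma}$, lemma 2b applies on $[t_*,b]$ and gives the result. □

### 4.3 Cuts.

The gain appears in the next lemma. About $u^{-\beta}$ pumps separate a mass of order $b$ from the rest of a flow, and their total cost tends to zero.

**Lemma 6.** *There is a circuit of cost $O(n^{-5})$, called a cut at $b$, with input $V$ and two outputs, the slice $S\le V$ and the remainder $V'$. Whenever $V\le2s$:*

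(a) $V-3\sigma s\le S+V'\le V+\varepsilon\bar Y$.

(b) *If $V\le\delta's$ on $[t_*,hs_{k-1}]$, with $\delta'\le\delta$, then $V'\le(\delta'+2\varepsilon\delta)s$ on $[t_*,b]$, and $S\ge V-b/8$ on $[0,b]$.*

(c) *Suppose that $V\ge s/2$ on $[b,\bar s]$, where $\Omega b\le\bar s\le s_{k-1+T}$. Then $S(s)-S(\Omega b)\le2^{1-J}s$ at every $s\ge\Omega b$ for which $V(s)\le\Gamma\bar s$.*

**Proof.** Put $V_0=(1-\sigma)V$. Obtain $W_0$ by filtering $\sigma V$ with $\lambda=1/4$ and control $\sigma\xi Y_{k-1}$. Here $\xi=2b/(c_1m_{k-1})$, which equals the constant $2h^3/c_1$ or $2h^4/c_1$.

Let $a=\frac12(u/2)^\beta$ and $G=\lceil n^{12}/a\rceil$. For $0\le i<G$, take a fork with bias $a$, reader $V_i$, and writer $W_i$. Its bypass is $V_{i+1}$. Its other output $A_i$ passes through a pump and becomes $W_{i+1}$. Set $S=V_G$ and $V'=W_G$.

The first filter costs $2J\sigma\xi=O(n^{-5})$, and the pumps together cost at most

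$$Gu\Xi^n\le Cn^{12}u^\gamma\Xi^n=Cn^{12}\Xi^{-n}\le\varepsilon.\tag{4.2}$$

By lemma 5a and conservation, induction gives

$$A_i+u\Xi^n\bar Y\le V+\varepsilon\bar Y\le3s,\qquad W_i\ge W_0-\varepsilon s,\tag{4.3}$$

as well as part a.

(b) On $[hs_{k-1},b]$, we have $V\le c_1\xi Y_{k-1}$. Before $h^2s_{k-1}$, this follows from P2, and afterward from $c_1\xi m_{k-1}=2b$. Lemma 2b gives $W_0(b)\le\delta b$.

Suppose $W_i(b)\le\delta b$. Then $A_i(hs_{k-1})\le2\delta b$, and equation 3.1 gives

$$A_i(b)^\beta\le aV(b)^\beta+W_i(b)^\beta\le(ub)^\beta.$$

Lemma 5b and equations 4.1 and 4.3 now yield

$$W_{i+1}(b)\le2(\delta'+2\varepsilon\delta)t_*+2^{-J}b\le\delta b.\tag{4.4}$$

Hence, this holds for all $i$. Since $2^{-J}b\le\varepsilon\delta t_*$, equation 4.4 proves the bound on $V'$ for $s\in[ht_*,b]$. For $s\in[t_*,ht_*]$, that bound follows from part a and equation 4.1. The bound on $S$ follows from part a and $V'(b)\le\delta b$.

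(c) On $[\Omega b,\bar s]$, lemma 2a and P3 give

$$W_0\ge\frac\sigma4\left(\frac{3s}2-\frac{2b}{c_1}-\xi\delta s\right)\ge\frac{\sigma s}4.$$

By equation 4.3 and monotonicity, $A_i(t)\ge\sigma\min(t,\bar s)/8$ for all $t\ge\Omega b$. If $V(s)\le\Gamma\bar s$, it follows that $A_i/V_{i+1}\ge\sigma/(8\Gamma)$ throughout $[\Omega b,s]$. On this interval, equation 3.2 gives

$$dS\le\left(1+\frac{a\sigma}{8\Gamma}\right)^{-G}dV\le2^{-J}dV.\qquad\square$$

### 4.4 Assembling the Cuts.

A cut needs an input that has been small in the recent past. Preparing such an input is expensive, but each cut leaves a remainder of the same kind. One preparation can therefore serve many cuts.

**Theorem 2.** *There is a circuit with inputs $3s,Y_0,\dots,Y_{T-1}$ and outputs $Y'_k=Y'_{k+T}$ such that $Y'_k-\delta s/8$ is nondecreasing and, for every pulse train and every $k$,*

$$\begin{gathered}Y'_k(s)\le\tfrac32s,\qquad Y'_k(hs_k/2)\ge2s_k,\\ Y'_k(s)-Y'_k(h^2s_k)\le\tfrac12\delta s\quad\text{for }h^2s_k\le s\le s_{k+T}.\end{gathered}\tag{4.5}$$

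**Proof.** For each $j$ modulo $T$, we build a chain. It first filters the flow $s$ with $\lambda=1/4$ and

$$Z=\frac{h^5}{c_1}\left(Y_{j-J}+\dots+Y_{j-1}\right).$$

Call the output $V^{(0)}$. The chain then makes $2Q$ successive cuts, at the times

$$(b_1,\dots,b_{2Q})=(s_{j+1},hs_{j+1},\dots,s_{j+Q},hs_{j+Q}).$$

Cut $\nu$ has input $V^{(\nu-1)}$ and remainder $V^{(\nu)}$. Put $b_0=h^2s_j$, $\underline s=s_{j-J}$, and $\bar s=s_{j-J+T}$. Note that $b_\nu\ge hb_{\nu-1}$ and $\Omega b_{2Q}\le\bar s$. By lemma 6a, all remainders and slices are at most $(1+4Q\varepsilon)s\le5s/4$.

*Step 1: each remainder is small before its cut.* For $j-J\le i<j$ and $s\in[h^2s_i,h^2s_{i+1}]$, we have $c_1Z(s)\ge h^5m_i\ge s$. Lemma 2b gives

$$V^{(0)}\le2h^2\underline s+2^{-J}s\quad\text{on }[0,b_0].$$

Put $s_\circ=s_{j-2n-1}$. We claim that $V^{(\nu)}\le(2\nu+1)\varepsilon\delta s$ on $[s_\circ,b_\nu]$. For $\nu=0$, this follows from the last display, since $\underline s\le h^{-3(J-2n-1)}s_\circ$. In the induction step, use lemma 6a and equation 4.1 on $[s_\circ,t_*]$, and use lemma 6b on $[t_*,b_\nu]$. The latter applies because $b_{\nu-1}\ge hs_{k-1}$ for the index $k$ of the cut.

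For $s\le s_\circ$, every flow $\bar Y$ used in this chain is at most $\underline s+\delta s$, by equation 4.1, and we apply lemma 6a. Combining the two ranges gives

$$V^{(\nu)}(s)\le3h^2\underline s+\delta s/8\quad\text{for all }s\le b_\nu.\tag{4.6}$$

*Step 2: each remainder is large after its cut.* We claim that on $[0,\bar s]$,

$$V^{(\nu)}\ge\left(\tfrac34-4(\nu+1)\sigma\right)s-4\Omega b_\nu.\tag{4.7}$$

On this interval, P3 gives $Z\le2b_0/c_1+h^5J\delta s/c_1$, so lemma 2a proves the case $\nu=0$. Since $8\Omega/h=1/5$ and $Q\sigma\to0$, equation 4.7 implies

$$V^{(\nu)}\ge s/2\quad\text{on }[b_{\nu+1}/2,\bar s].\tag{4.8}$$

By lemma 6c, the next slice is then at most $2\Omega b_{\nu+1}+2^{1-J}s$ on $[0,\bar s]$. Lemma 6a gives equation 4.7 for $\nu+1$.

*Step 3: the slices are pulses.* Consider the cut at $b=hs_k$, with input $V$ and slice $S$. Equation 4.8 and lemma 6b give $S(b/2)\ge b/8\ge2s_k$.

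Now let $h^2s_k\le s\le s_{k+T}$. If $V(s)\le\Gamma\bar s$, lemma 6c gives $S(s)-S(h^2s_k)\le\delta s/4$. Otherwise, we use that chain $j$ is also chain $j+T$. Equation 4.6 for that index gives

$$V(s)\le3h^2\bar s+\delta s/8\le V(s)/2+\delta s/8.$$

Hence $S(s)\le V(s)\le\delta s/4$, and the same bound on the increment holds.

*Step 4: the budget.* Scale every chain by $1/Q$. Let $Y'_k$ be the sum of $\delta s/8$ and the slices cut at $hs_k$ by the $Q$ chains $j=k-Q,\dots,k-1$. Discard all other outputs. Step 3 proves equation 4.5.

The circuit uses $(T/Q+T\delta/8)s<3s$ of its first input. By cyclic symmetry, the total coefficient drawn from any one wire $Y_k$ equals the cost of one scaled chain. This is

$$\frac1Q\left(\frac{2J^2h^5}{c_1}+2Q\cdot O(n^{-5})\right)=O(1/n),$$

which is less than one for large $n$. The unused parts of the inputs are discarded. □

## 5 Theoretical Analysis of the Pheromone

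### 5.1 Closing the Loop.

Fix $n$ and the circuit of theorem 2. From now on, constants may depend on this circuit. We form a graph with one vertex for each wire and the following edges:

- The reader of a fork points to $A$ and $B$ with weights $a$ and 1, and the writer points to $A$.
- The inputs of a merge point to their sum.
- The output $Y'_k$ points to the input $Y_k$, whose vertex we call $y_k$.
- Every discarded wire points to the input $3s$, whose vertex we call $o$.

Unspecified weights equal one. The graph is strongly connected, because each $Y'_k$ receives part of $3s$ and part of each $Y_k$ is discarded.

As an initial history, we use the pulse train $\hat Y$ with $s_i=\chi^i$ defined as follows. The function $\hat Y_k-\delta s/8$ rises linearly by $s_i$ on $[s_i,2s_i]$ for each $i\equiv k\pmod T$ and is constant elsewhere. The number $\chi\in[h^3,2h^3]$ solves $\chi=h^3\left(\delta h^2/8+1/(1-\chi^{-T})\right)$. Let $\hat F_v$ be the resulting flow on wire $v$.

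A fork whose inputs are at most $Cs$ and whose reader is at least $cs$ has both outputs at least a constant times $s$. Indeed, equations 3.1 and 3.2 give

$$aB^\beta\ge\beta A^{-\gamma}(R-B),\qquad A^\beta\ge aB^\beta.\tag{5.1}$$

In particular, all $\hat F_v(1)$ are positive.

**Definition 3.** *Continuous nondecreasing functions $F_v$ on $[1,S]$ form an $\eta$-solution if:*

- $|F_v(1)/\hat F_v(1)-1|\le\eta$, $|F_o(s)-3s|\le\eta s$, *and $W\le2A$ at every fork.*
- *At every merge, fork, and edge $Y'_k\to Y_k$, the increments over $[1,s]$ are conserved up to $\eta s$.*
- *At every fork, the increments over $[1,s]$ of the two sides of the second identity in equation 3.1 differ by at most $\eta s^\beta$.*

Given such functions, let $Y_k=\hat Y_k$ on $[0,1]$, and let $Y_k(s)=\hat Y_k(1)+F_{y_k}(s)-F_{y_k}(1)$ afterward.

**Lemma 7.** *There are $\eta_0,c,C>0$, independent of $S$, such that for every $\eta$-solution with $\eta\le\eta_0$, the family $Y$ is the restriction of a pulse train with $s_0=1$, and $cs\le F_v(s)\le Cs$ for all $v$.*

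**Proof.** Define the times $s_k$ recursively as in definition 2. This is causal, since $s_{k+1}$ is determined at the earlier time $h^2s_k$. Call $S'\le S$ *good* if P1 to P3 hold at all times up to $S'$. The time 1 is good.

Suppose that $S'$ is good. Extend $Y$ beyond $S'$ to a pulse train by keeping each wire constant, except for raising $Y_k$ to $s_k$, when necessary, during what remains of $[s_k,hs_k]$. Let $Y'$ be the exact output for this train.

Extend each $F_v$ to $[0,1]$ as a constant multiple of $\hat F_v$. All circuit equations then hold with relative errors $O(\eta)$. Corollary 1 shows that every $F_v(s)$ is within $O(\eta^\kappa s)$ of its exact value. In particular,

$$Y_k(s)=\hat Y_k(1)+Y'_k(s)-Y'_k(1)+O(\eta^\kappa s),\qquad1\le s\le S'.\tag{5.2}$$

For small $\eta$, equations 4.5 and 5.2 improve all three conditions on $[1,S']$:

- Since $\hat Y_k(1)\le1/4$, we have $Y_k(s)\le1.8s$.
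- For $k\ge0$, we have $Y'_k(1)\le Y'_k(s_k)\le\frac32h^2s_{k-T}+\frac12\delta s_k\le s_k/2$. Hence, $Y_k$ reaches $s_k$ by the time $hs_k/2$, if this time is at most $S'$.
- P3 holds with $3\delta/4$ in place of $\delta$. For $-T\le k<0$, this also uses $\hat Y_k(1)-m_k\le\delta/8$.

By continuity, the set of good times is both open and closed in $[1,S]$. Hence $S$ is good.

Equation 5.2 also gives $Y_k\ge\delta s/16$. By equation 5.1 and conservation, all exact flows lie between two constant multiples of $s$. For small $\eta$, so do the $F_v$. □

### 5.2 Positive Exponents on Graphs.

**Theorem 3.** *For every $\gamma\in(0,1)$, there are a finite strongly connected weighted graph, vertices $v$ and $o$, numbers $\theta,\rho_0>0$, and an open set $U$ of positive probability vectors, containing one with $f_v/f_o=\theta$, such that the following holds. Call a trajectory oscillating if its coordinates stay bounded away from zero and*

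$$\liminf_{t\to\infty}\frac{f_v}{f_o}\le\frac\theta2,\qquad\limsup_{t\to\infty}\frac{f_v}{f_o}\ge2\theta.$$

(a) *From every initial value in $U$, equation 2.3 oscillates, and so does equation 2.2 for every $\rho\le\rho_0$.*

(b) *From every starting vertex, the reinforced walk oscillates with positive probability.*

**Proof.** Take the graph of section 5.1, $v=y_0$, and $\theta=1/(8h)$. Any $\eta_0$-solution on $[1,\infty)$ oscillates after normalization, where we assume $\eta_0\le1/2$. Indeed, for large multiples $k$ of $T$, lemma 7 and equation 4.1 give $F_v/F_o\le\delta$ at $s_k$, while P2 gives $F_v/F_o\ge1/(4h)$ at $hs_k$. It remains to show that the three dynamics give such solutions.

*The differential equation.* For a solution of equation 2.3, let $F$ be a constant multiple of $e^tf$, and use $s=F_o/3$ as time. Then $dF$ is proportional to $\pi(F)$. The balance equations for $\pi(F)$ are precisely conservation and equation 3.2. Starting from $\hat F(1)$, we obtain a 0-solution $F^*$. Lemma 7 shows that $s\to\infty$ as $t\to\infty$.

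Suppose another process starts, up to scaling, within a factor $1\pm\eta$ of $F^*(S)$ in every coordinate. We give it a past on $[1,S]$ by multiplying each $F^*_j$ by the corresponding factor. This past is a $C\eta$-solution, with $C$ independent of $S$. Fix $\eta$ with $C\eta\le\eta_0/2$. Choose $S$ with $F^*_v(S)/F^*_o(S)=\theta$, and let $U$ be a small neighborhood of the normalized vector $F^*(S)$. This proves the statement for equation 2.3.

*The update rule.* For equation 2.2, let $F$ be a constant multiple of $(1-\rho)^{-t}f^{(t)}$, interpolated linearly, and again put $s=F_o/3$. Conservation of increments is exact. The relation $d(A-W)=a(A/B)^\gamma dB$ holds with $A/B$ frozen at the start of each step.

By lemma 7, all coordinates are comparable at the start of a step, so each changes by a factor $1+O(\rho)$ during it. The accumulated error in the fork identity is therefore

$$O(\rho)\int B^{-\gamma}dB=O(\rho s^\beta).$$

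For small $\rho$, induction over the steps gives an $\eta_0$-solution for all time. Since $F_v/F_o$ is monotone within each step, the oscillation also occurs along integer times.

*The reinforced walk.* The vector $F^*(S)-F^*(1)$ is the vertex marginal of a positive circulation, namely the integral of the stationary edge flows. Take $S$ large, approximate this circulation by a rational one, and traverse the resulting Eulerian multigraph many times. This shows that for arbitrarily large $t_0$, with positive probability, the visit counts at time $t_0$ are proportional to a vector within a factor $1\pm\eta$ of $F^*(S)$. We condition on such a path.

Rescale the counts so that $F_o=3S$ at time $t_0$, and interpolate them linearly. As time $s$, use $F_o/3$ plus a small constant multiple of the total mass added since $t_0$, so that $s$ is strictly increasing.

Stop the process if some normalized count falls below half of the lower bound implied by lemma 7. In terms of the unscaled counts, the conservation errors are $O(1)$. Up to an error $O(t_0^{-\gamma})$, the new error in a fork identity is $\beta M_t$. Here $M_{t_0}=0$, and $M$ increases by $A^{-\gamma}$ when the ant moves from the reader to $A$ and decreases by $aB^{-\gamma}$ when it moves to $B$.

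These moves have probabilities proportional to $aA^\gamma$ and $B^\gamma$, so $M$ is a martingale. Before stopping, its increments are $O(t^{-\gamma})$. Hence, the martingale $\sum_tt^{-\beta}\Delta M_t$ has variance $O(1/t_0)$. Doob's inequality and summation by parts give

$$\sup_{t\ge t_0}\frac{|M_t|}{t^\beta}\to0\quad\text{in probability as }t_0\to\infty.$$

For large $t_0$, with conditional probability at least $1/2$, the process is therefore an $\eta_0$-solution up to and including the stopping time. On this event, lemma 7 shows that it never stops. □

### 5.3 Positive Exponents on Point Clouds.

The weights of M3A come from local principal component analysis. We now show that this restriction does not restore convergence.

**Theorem 4.** *For every $\gamma\in(0,1)$, there are a finite point cloud, a radius parameter $r$, a dimension $d$, and $\rho_0>0$ with the following property. The tangent space weights in equation 2.4 define an irreducible MC, and for every $\rho\le\rho_0$, equation 2.2 started from uniform pheromone does not converge. In fact, two points exchange their pheromone ranks infinitely often.*

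**Proof.** *Step 1: the neighborhood graph.* Take the graph of theorem 3. Choose positive even integers $n_j$ whose normalized vector lies in $U$ and satisfies $\theta/2<n_v/n_o<2\theta$. Replace vertex $j$ by a class of $n_j$ vertices, and join classes $i$ and $j$ completely when $a_{ij}+a_{ji}>0$. Pair the vertices within each class. Join each pair by enough parallel edges to make all degrees equal to $2\ell-1$, with $\ell\ge3$.

Orient and number the edges $e=1,2,\dots$, and let $q$ be a large prime. Replace each vertex $x$ by the vertices $(x,z)$, $z\in\mathbb Z_q$. Replace edge $e$, from $x$ to $x'$, by the edges joining $(x,z)$ and $(x',z+10^e)$. A closed walk of length at most four in the new graph must use each old edge equally often in both directions. As there are no loops, it must backtrack. Thus, the new graph is simple, regular, and has no triangles or four-cycles.

For adjacent vertices $x,y$ in classes $i,j$, prescribe $w_{xy}=a_{ij}^{1/\beta}/n_j$, and put $w_{xx}=0$. These weights are irreducible, because going around a directed cycle of length at least three changes $z$ by a generator of $\mathbb Z_q$.

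Suppose that the vertices in class $j$ have pheromone $f_j/(qn_j)$. The total attraction of class $j$ from a vertex in class $i$ is then $q^{-\gamma}a_{ij}f_j^\gamma$. It follows that $\pi_j(f)/(qn_j)$ solves the balance equations. Hence, from uniform pheromone, the class totals follow equation 2.2 with an initial value in $U$. By theorem 3, vertices in classes $v$ and $o$ exchange ranks infinitely often. It remains to realize these weights, up to a constant factor, by points.

*Step 2: one neighborhood.* Let $\mathcal N_x$ consist of $x$ and its $2\ell-1$ neighbors. Since the $n_j$ are even, we can split it into sets $\mathcal N^+\ni x$ and $\mathcal N^-$ of size $\ell$ with equal total weight. For small $\tau>0$, put $\zeta_y=\pm(1-\tau w_{xy})$ on $\mathcal N^\pm$. Then $\zeta\perp\mathbf 1$ and $\zeta_x=1$.

We construct a symmetric matrix $E^x$ on $\mathcal N_x$ that vanishes on the diagonal and in the row and column of $x$ and is positive elsewhere. We require that its compression to $\mathbf 1^\perp$ have a simple largest eigenvalue with eigenvector $\zeta$.

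First take $\tau=0$. For distinct vertices other than $x$, use the entry 1 within $\mathcal N^-$, the entry $\ell\kappa$ within $\mathcal N^+$, and the entry $(\ell-2)\kappa$ between the two sets. Then

$$E^x\zeta=\lambda(\zeta-\mathbf 1),\qquad\lambda=\tfrac12(\ell-1)\left(1-(\ell-2)\kappa\right).\tag{5.3}$$

At $\kappa=0$, the other eigenvalues of the compression are 0 and $-1$. So a small $\kappa>0$ meets the requirements.

A symmetric matrix of order at least three with zero diagonal can have arbitrary row sums. Thus, at $\tau=0$, the linear map $E^x\mapsto E^x\zeta$ is onto the vectors that vanish at $x$. For small $\tau>0$, equation 5.3 therefore has a nearby solution, which again meets the requirements.

*Step 3: the points.* Prescribe squared distance 1 for adjacent vertices and $1+\eta E^x_{yz}$ for distinct vertices $y,z$ with a common neighbor $x$. Prescribe $1+\eta$ for all other pairs. This is consistent because there are no triangles or four-cycles. For small $\eta>0$, these distances are realized by a perturbed regular simplex.

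For $r$ slightly above one, the neighborhoods are exactly the sets $\mathcal N_x$. The centered Gram matrix of $\mathcal N_x$ is $\frac12(H-\eta HE^xH)$, where $H$ is the projection onto $\mathbf 1^\perp$. It has rank $2\ell-1$, and $\zeta$ is the eigenvector of its smallest positive eigenvalue. With $d=2\ell-2$, the distance $\delta_{xy}$ is therefore proportional to $|\zeta_y|$. Equation 2.4 gives the weights $1-|\zeta_y|=\tau w_{xy}$. □

### 5.4 Nonpositive Exponents.

Finally, we show that the condition $\gamma>0$ in theorem 3 cannot be relaxed for equation 2.3 or for the walk.

**Theorem 5.** *Let $\gamma\le0$. On every finite strongly connected weighted graph, there is a unique positive probability vector $\mu$ with $\pi(\mu)=\mu$. Every solution of equation 2.3 started from a positive probability vector satisfies $\|f(t)-\mu\|=O(e^{-t/2})$. The pheromone of the reinforced walk converges to $\mu$ almost surely.*

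**Proof.** The case $\gamma=0$ is that of an ordinary MC, so let $\gamma<0$.

*Existence.* Brouwer's theorem gives a fixed point of $f\mapsto\pi(f+\eta\mathbf 1)$. Let $\mu$ be a limit of such points as $\eta\to0$. If its support were a proper subset, some vertex in it would have an edge to the complement. Since $\gamma<0$, that vertex would send asymptotically all its traffic to the complement, contradicting stationarity. Thus, $\mu$ is positive and $\pi(\mu)=\mu$.

*A Lyapunov function.* Put $\bar P=P(\mu)$ and $g_i=f_i/\mu_i$, so that $p_{ij}(f)=\bar p_{ij}g_j^\gamma/(\bar Pg^\gamma)_i$. Define

$$\mathcal E(f)=\frac1\gamma\sum_if_i\log\frac{g_i^\gamma}{(\bar Pg^\gamma)_i}.$$

The sum is the functional of Donsker and Varadhan (1975), evaluated at the test function $g^\gamma$. The power mean inequality gives $(\bar Pg^\gamma)^{1/\gamma}\le\bar Pg$. Together with Pinsker's inequality, this yields

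$$\mathcal E(f)\ge\sum_i\mu_ig_i\log\frac{g_i}{(\bar Pg)_i}\ge\frac12\Big(\sum_i\mu_i|g_i-(\bar Pg)_i|\Big)^2\ge c\|f-\mu\|^2,\tag{5.4}$$

where the last step uses irreducibility.

Write $p_{ij}=p_{ij}(f)$, $\pi=\pi(f)$, and $q_i=\pi_i/f_i$. By stationarity, the derivative of $\mathcal E$ in the direction $\pi$ is

$$\frac1\gamma\sum_{i,j}\pi_ip_{ij}\log\frac{p_{ij}}{\bar p_{ij}}+\Big(1-\sum_{i,j}\pi_ip_{ij}\frac{q_j}{q_i}\Big).$$

The first term is nonpositive because $\gamma<0$. The second is nonpositive by Jensen's inequality, since $\sum_{i,j}\pi_ip_{ij}\log(q_j/q_i)=0$. As $\mathcal E$ is homogeneous of degree one, we obtain $\dot{\mathcal E}\le-\mathcal E$ along equation 2.3. Equation 5.4 now gives both uniqueness and the rate.

*The walk.* At each visit to $i$, the ant moves to a least visited out-neighbor with probability at least some fixed $c>0$. If the smallest count among these neighbors is $m$, such a move has occurred at most $Nm$ times. By the martingale law of large numbers, almost surely $\liminf F_j/F_i\ge c/N$ for every edge $i\to j$ with $F_i\to\infty$. By strong connectivity, all vertices are visited infinitely often, and $\liminf f_j\ge c'$ for a deterministic $c'>0$.

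In equation 2.1, replace each $f_j$ by $\psi(f_j)$, where $\psi$ is smooth, positive, and equal to the identity on $[c'/2,1]$. Theorem 1 applies to this modified walk, also after conditioning on any finite path. The original walk eventually stays where the two kernels agree. Its limit set is therefore almost surely a compact set of positive vectors that is invariant under equation 2.3. On this set, $\max\mathcal E\le e^{-1}\max\mathcal E$, so the set is $\{\mu\}$. □

## 6 Conclusion

We studied whether weak reinforcement is enough to make the pheromone converge when the weights are not symmetric. For $\gamma<1$, the reinforced walk and its limiting differential equation converge on every finite strongly connected graph if and only if $\gamma\le0$. For each $\gamma\in(0,1)$, oscillation survives small perturbations and arbitrarily slow evaporation, and it occurs with the tangent space weights of M3A.

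Our examples are very large and high-dimensional, and the bound $\rho_0$ depends on the example. They do not suggest that M3A oscillates on typical data. They show that a convergence guarantee for curved manifolds cannot follow from small values of $\gamma$ and $\rho$ alone and must use properties of the data, such as its size or geometry.
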